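# A Short Proof of the Opportunity-Risk Bounds for Untrusted Type Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a stochastic Bayesian game receives a possibly wrong prediction of its opponents' types. Li, Handina, Ren, and Wierman (2024) bound its loss both when the prediction is correct (the missed opportunity) and in the worst case (the risk). We prove their existence theorem in a few lines, with the same hypotheses and constants. Their risk bound holds for every strategy, so a best response to the prediction meets both bounds for all values of the trust parameter. A second short argument covers their own value-based strategy, with smaller bounds. We also show that the best-response guarantee is optimal over the class of games in the theorem.

## 1 Introduction

> "*Our life is frittered away by detail.*" — Henry David Thoreau, 1854

Detailed estimates can obscure the reason a guarantee holds. Consider an agent who is told how its opponents will probably behave. Acting on this belief pays off when it is right and may be costly when it is wrong. Li, Handina, Ren, and Wierman [6] measure the two effects by the *missed opportunity* and the *risk* of a strategy.

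Their main technical result [6, Theorem 4.1] bounds both quantities in discounted stochastic Bayesian games. Its proof blends a predicted value function with a safe one, and compares three policies of the agent against three profiles of the opponents. It takes two lemmas, several perturbation estimates, and two Bellman recursions. This raises a question:

<p align="center"><i>How much of this analysis do the bounds require?</i></p>

**Contributions.** Let rewards be bounded in absolute value by $r_{\max}$, let $\gamma$ be the discount factor, and put $H=r_{\max}/(1-\gamma)$. Our proof consists of two observations.

*Opportunity:* A best response to the belief loses nothing when the belief is correct.

*Risk:* No strategy can lose more than $2H$, and the risk bound to be proved is always at least $2H$.

These give the theorem in full (Theorem 3.1), and Appendix A is the entire proof. The remaining results show that nothing is lost by this route. Theorem 3.2 proves sharper bounds for the particular strategy of [6]. Theorem 3.3 gives a direct proof of the accompanying lower bound. Corollary 3.1 shows that the hypotheses of the theorem allow no uniform risk bound below $2H$. Section 4 briefly treats the separate normal-form results of [6].

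## 2 Related Work

**Safe Exploitation.** McCracken and Bowling [9], Johanson et al. [5], and Ganzfried and Sandholm [2] study how to use an opponent model while limiting worst-case losses. The closest work is [6], to which we owe the model, the statements of Theorems 3.1 and 3.3, and the value-based strategy. The use of matching pennies for lower bounds and the mixture in Section 4 also come from there. We know of no other proof of [6, Theorem 4.1].

**Decision-Making with Predictions.** Opportunity and risk are additive counterparts of consistency and robustness in learning-augmented algorithms [8], which have also been studied for Markov decision processes (MDPs) [7]. More recently, Handina et al. [3] consider advice in play against no-regret learners. The opponents here are stationary.

**Stochastic Games and Greedy Policies.** Stochastic Bayesian games [1] combine the types of Harsanyi [4] with the dynamics of Shapley [11]. Fixing the types leaves an MDP, about which we use only the Bellman equations [10]. In proving Theorem 3.2 we examine a state of largest loss. This device is borrowed from the analysis of greedy policies by Singh and Yee [12], and it is also used in [6].

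## 3 Stochastic Bayesian Games with Untrusted Beliefs

### 3.1 Preliminaries: The MDP Induced by a Type

We use the model of [6]. A game $\mathcal M=\langle\mathcal S,\mathcal A,\Theta,\sigma,p,r,\gamma\rangle$ has finitely many states and actions, and a discount factor $\gamma\in(0,1)$. In state $s$ the agent picks an action $a$, while opponents with type profile $\theta\in\Theta$ draw a joint action $b\sim\sigma(s;\theta)$. The agent receives $r(s,a,b)$, and the next state is $s'\sim p(\cdot\mid s,a,b)$.

**Assumption 1.** $|r(s,a,b)|\le r_{\max}$ for all $s,a,b$.

A *policy* $\phi$ assigns a mixed action to each state. Let $V^\phi_\theta(s)$ be its expected discounted payoff from $s$ against $\theta$. For fixed $\theta$ the agent faces a finite discounted MDP, so some policy is optimal from all states at once [10, Chapter 6]. Choose such a best response $\mathsf{BR}(\theta)$, call its value $V_\theta$, and set

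$$Q_\theta(s,a)=\mathbb E_{b\sim\sigma(s;\theta),\,s'}\big[r(s,a,b)+\gamma V_\theta(s')\big].$$

The Bellman equations are

$$V_\theta(s)=\max_a Q_\theta(s,a),\qquad V^\phi_\theta(s)=\mathbb E_{a\sim\phi(s),\,b\sim\sigma(s;\theta),\,s'}\big[r(s,a,b)+\gamma V^\phi_\theta(s')\big].\tag{1}$$

Summing a geometric series gives

$$|V_\theta^\phi|,\ |V_\theta|,\ |Q_\theta|\ \le\ H:=\frac{r_{\max}}{1-\gamma}.\tag{2}$$

### 3.2 Opportunity, Risk, and Value

A *strategy* $\pi$ maps each belief $\theta\in\Theta$ to a policy $\pi(\theta)$. If the true type is $\theta^\star\in\Theta$, the error of the belief is $d(\theta,\theta^\star)=\max_s\|\sigma(s;\theta)-\sigma(s;\theta^\star)\|_1$.

**Definition 1** ([6]). The *payoff gap* of $\pi$ is

$$\Delta(\varepsilon;\pi)=\sup_{d(\theta,\theta^\star)\le\varepsilon}\ \max_{s}\Big(V_{\theta^\star}(s)-V^{\pi(\theta)}_{\theta^\star}(s)\Big).$$

Its *missed opportunity* is $\beta(\pi)=\Delta(0;\pi)$, and its *risk* is $\delta(\pi)=\sup_{\varepsilon>0}\Delta(\varepsilon;\pi)$.

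**Definition 2** ([6]). Given an initial distribution $p_0$, the *value* of the game is

$$\nu_\Theta(\mathcal M)=\sup_\phi\,\inf_{\theta\in\Theta}\ \mathbb E_{s\sim p_0}\big[V^\phi_\theta(s)\big].$$

### 3.3 Motivating Example: Repeated Matching Pennies

Take one state and actions $\{1,2\}$ for both players. The agent earns $r_{\max}$ for a match and $-r_{\max}$ otherwise. Every mixed action of the opponent is a type, and the value is $0$.

The best response to "always 1" earns $-H$ against "always 2", when $H$ was available. Hence $\beta(\mathsf{BR})=0$ and $\delta(\mathsf{BR})=2H$, the largest risk that (2) permits. Yet with $\nu=0$, the theorem below allows a risk of at least $3H$ for every trust level. The best response therefore satisfies it. The same happens in every game.

### 3.4 Opportunity-Risk Bounds

The following is [6, Theorem 4.1].

**Theorem 3.1 (SBG Existence).** *Let $\mathcal M$ satisfy Assumption 1 and $\nu_\Theta(\mathcal M)\ge\nu$. For every $\lambda\in[0,1]$, some strategy $\pi$ satisfies*

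$$\beta(\pi)\le B_\lambda:=\frac{1-\lambda}{1-\lambda\gamma}\big(C_1r_{\max}-\gamma\nu\big),\qquad \delta(\pi)\le D_\lambda:=\frac{1+\lambda}{1-\lambda\gamma}\big(C_2r_{\max}-\gamma\nu\big),$$

*where*

$$C_1=\frac{\gamma^2-3\gamma+6}{(1-\gamma)^2},\qquad C_2=\max\left\{\frac{\gamma^2-3\gamma+2}{1-\gamma},\ \frac{3-2\gamma^2}{(1-\gamma)^2}\right\}.$$

The proof, in Appendix A, takes $\pi=\mathsf{BR}$ for every $\lambda$.

Li et al. instead fix a minimax type $\overline\theta$ and use the value-based strategy

$$\pi(\theta)(s)\in\operatorname*{arg\,max}_{x}\ \mathbb E_{a\sim x}\big[\lambda Q_\theta(s,a)+(1-\lambda)Q_{\overline\theta}(s,a)\big],\tag{3}$$

where $x$ ranges over mixed actions. (Their displayed definition has $V(s)$ as the continuation value. We read it as $V(s')$, as their proof does.) This strategy also has a short analysis, given in Appendix B.

**Theorem 3.2 (Value-Based Strategy).** *Under Assumption 1, for every $\lambda\in[0,1]$ and every $\overline\theta\in\Theta$, any strategy obeying (3) satisfies*

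$$\beta(\pi)\le\frac{4H(1-\lambda)}{1-\lambda\gamma},\qquad \delta(\pi)\le 2H.$$

*In particular, it meets both bounds of Theorem 3.1.*

The risk bound is attained. In Section 3.3, the equilibrium type $\overline\theta$ is uniform and $Q_{\overline\theta}\equiv0$. So for every $\lambda>0$, strategy (3) is a best response and has risk $2H$. The same example violates the comparison $V^{\pi(\theta)}_{\theta^\star}\ge V^{\pi(\theta)}_{\overline\theta}$ used in [6, Appendix D], since the two sides can be $-H$ and $0$. Our proofs do not need that step.

Next is the lower bound [6, Theorem 4.2], proved in Appendix C.

**Theorem 3.3 (SBG Impossibility).** *Let $0\le\nu\le H$. There is a game satisfying Assumption 1, of value at least $\nu$, in which every strategy has $\beta(\pi)+\delta(\pi)\ge2(H-\nu)$. In this game, for every $\lambda\in[0,1]$,*

$$\beta(\pi)\le\frac{(1-\lambda)(r_{\max}-\nu)}{1-\lambda\gamma}\quad\Longrightarrow\quad\delta(\pi)\ge\frac{(1+\lambda)(r_{\max}-\nu)}{1-\lambda\gamma}.$$

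The range of $\nu$ is not stated in [6], but it is necessary. No game has value above $H$. For $\nu<0$, the case $\lambda=1$ would give $\delta(\mathsf{BR})>2H$, contrary to (2).

Thus individual games can have a real tradeoff. A guarantee depending only on $r_{\max}$, $\gamma$, and $\nu$, however, cannot improve on the best response.

**Corollary 3.1 (SBG Pareto Optimality).** *Fix $r_{\max}$, $\gamma$, and $\nu\le H$. Every game satisfying the hypotheses of Theorem 3.1 has a strategy with $\beta(\pi)\le B$ and $\delta(\pi)\le D$ if and only if $B\ge0$ and $D\ge2H$.*

The proof is in Appendix D.

## 4 Normal-Form Games with Untrusted Beliefs

This section is independent of Section 3. The agent has a payoff matrix $A$, and $\Theta$ is a compact set of mixed actions of the opponent. A belief is a distribution on $\Theta$, and it is correct if its mean is the true type $y^\star\in\Theta$. The gap of a mixed action $x$ is $\max_z z^\top Ay^\star-x^\top Ay^\star$. As before, $\beta$ is the worst gap under correct beliefs, and $\delta$ is the worst gap under all beliefs.

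**Definition 3.** The matrix $A$ is *$(\mu,\nu)$-admissible* if $|x^\top Ay|\le\mu$ for all mixed actions $x$ and all $y\in\Theta$, and $\max_x\min_{y\in\Theta}x^\top Ay\ge\nu$.

**Proposition 4.1 (NFG Existence).** *If $A$ is $(\mu,\nu)$-admissible and $\lambda\in[0,1]$, some strategy has $\beta\le(1-\lambda)(\mu-\nu)$ and $\delta\le(1-\lambda)(\mu-\nu)+2\lambda\mu$.*

This is a corrected form of [6, Theorem 3.1]. That statement uses the min-max value, and has the $\ell_1$-diameter of $\Theta$ in place of the factor $2$. Matching pennies with payoffs $\pm1$ shows that each of these choices fails.

- Let $\Theta$ consist of the two pure actions. Then $\mu$ and the min-max value both equal $1$, so $\lambda=0$ would give zero risk. But the two gaps of any $x$ sum to $2$.
- Let $\Theta=\{(q,1-q):\frac14\le q\le\frac34\}$. Then $\mu=\frac12$ and the diameter is $1$, so $\lambda=1$ would give $\beta=0$ and $\delta\le\frac12$. But the best response to $q=\frac34$ has gap $1$ at $q=\frac14$.

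**Proposition 4.2 (NFG Impossibility).** *Let $|\Theta|\ge2$ and $0\le\nu\le\mu$, and let the agent have at least two actions. For some $(\mu,\nu)$-admissible $A$, every strategy has $\beta+\delta\ge2(\mu-\nu)$.*

So $\beta\le(1-\lambda)(\mu-\nu)$ forces $\delta\ge(1+\lambda)(\mu-\nu)$. For $0\le\nu\le\mu$ this implies [6, Theorem 3.2], whose bound is $(1+\lambda)(\kappa\mu-\nu)$ for a parameter $\kappa\le1$. When $\Theta$ is the whole simplex, the max-min and min-max values agree by von Neumann's theorem, and the two propositions with $\nu=0$ give [6, Corollary 3.1]. Both are proved in Appendix E.

## 5 Concluding Remarks

The existence theorem for stochastic Bayesian games follows from the optimality of a best response and the boundedness of payoffs. The value-based strategy requires only one further Bellman comparison.

**Limitations and Future Directions.** The proof is short because the risk bound in the theorem excludes no strategy. By Corollary 3.1, sharper uniform estimates cannot change this. A more informative guarantee would need other hypotheses, such as a security level valid from every initial state, or bounds that depend on the individual game.

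## Appendix A: Proof of Theorem 3.1

Take $\pi=\mathsf{BR}$. If $d(\theta,\theta^\star)=0$, the two types induce the same MDP, so $\beta(\pi)=0$. By (2), $\delta(\pi)\le2H$ and $\nu\le H$, and hence $\gamma\nu\le H$.

Since $\gamma^2-3\gamma+6\ge6(1-\gamma)$ and $3-2\gamma^2\ge3(1-\gamma)$, we have $C_1r_{\max}\ge6H$ and $C_2r_{\max}\ge3H$. Therefore

$$B_\lambda\ge\frac{1-\lambda}{1-\lambda\gamma}\,5H\ge0,\qquad D_\lambda\ge\frac{1+\lambda}{1-\lambda\gamma}\,2H\ge2H.\tag{4}$$

Thus $\beta(\pi)\le B_\lambda$ and $\delta(\pi)\le D_\lambda$. $\qquad\blacksquare$

## Appendix B: Proof of Theorem 3.2

The risk bound follows from (2). For the opportunity, types at distance zero induce the same MDP, so we may take $\theta^\star=\theta$. Put $\phi=\pi(\theta)$, and write $Q(s,\phi)$ for $\mathbb E_{a\sim\phi(s)}[Q(s,a)]$.

Let $G$ be the maximum of $V_\theta-V_\theta^\phi$, attained at a state $s$. Choose $a$ with $Q_\theta(s,a)=V_\theta(s)$. By (1),

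$$Q_\theta(s,\phi)-V^\phi_\theta(s)=\gamma\,\mathbb E\big[V_\theta(s')-V^\phi_\theta(s')\big]\le\gamma G,$$

so $(1-\gamma)G\le Q_\theta(s,a)-Q_\theta(s,\phi)$. Since $\phi(s)$ scores at least as well as $a$ in (3),

$$\lambda\big(Q_\theta(s,a)-Q_\theta(s,\phi)\big)\le(1-\lambda)\big(Q_{\overline\theta}(s,\phi)-Q_{\overline\theta}(s,a)\big)\le2H(1-\lambda).$$

Together with $G\le2H$, these give

$$(1-\lambda\gamma)G=\lambda(1-\gamma)G+(1-\lambda)G\le4H(1-\lambda).$$

This is the opportunity bound. The last assertion of the theorem follows from (4). $\qquad\blacksquare$

## Appendix C: Proof of Theorem 3.3

Take one state, actions $\{1,2\}$, and the two types "always 1" and "always 2". A match pays $r_{\max}$. A mismatch pays $2(1-\gamma)\nu-r_{\max}$, which lies in $[-r_{\max},r_{\max}]$ because $0\le\nu\le H$.

The optimal payoff against either type is $H$. A policy that matches with probability $q$ earns $H-2(1-q)(H-\nu)$. In particular, uniform play guarantees $\nu$.

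Fix the belief "always 1". The resulting policy matches the two types with probabilities summing to $1$, so its two gaps sum to $2(H-\nu)$. The first gap is at most $\beta(\pi)$ and the second at most $\delta(\pi)$. This proves the first claim.

For the second, put $c=(r_{\max}-\nu)/(1-\lambda\gamma)$. Then $c\le H-\nu$, because

$$(1-\lambda\gamma)(H-\nu)\ge(1-\gamma)(H-\nu)=r_{\max}-(1-\gamma)\nu\ge r_{\max}-\nu.$$

Hence $\beta(\pi)\le(1-\lambda)c$ gives $\delta(\pi)\ge2c-(1-\lambda)c=(1+\lambda)c$. $\qquad\blacksquare$

## Appendix D: Proof of Corollary 3.1

The strategy $\mathsf{BR}$ shows sufficiency. Gaps are nonnegative, so $B\ge0$ is necessary.

For $D$, take two absorbing states and $k$ actions per player, with the $k$ constant pure policies as types. The first state always pays $r_{\max}$. The second pays $r_{\max}$ for a match and $-r_{\max}$ otherwise. With $p_0$ concentrated on the first state, the value is $H\ge\nu$. (If $\nu<H$, the second state may also be given a small positive mass.)

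Fix any strategy and any belief. In the second state some action has probability at most $1/k$. Against the corresponding type, the gap from that state is at least $2H(1-1/k)$. Letting $k\to\infty$ gives $D\ge2H$. $\qquad\blacksquare$

## Appendix E: Proofs of Propositions 4.1 and 4.2

**Existence.** A max-min mixed action $\overline x$ always has gap at most $\mu-\nu$. A best response $\widetilde x$ to the mean of the belief has gap $0$ if the belief is correct, and at most $2\mu$ otherwise. The gap is affine in $x$, so $\lambda\widetilde x+(1-\lambda)\overline x$ satisfies both bounds. $\qquad\blacksquare$

**Impossibility.** Choose a coordinate that is not constant on $\Theta$. Rescale it affinely so that its maximum on $\Theta$ is $1$, attained at $y'$, and its minimum is $-1$, attained at $y''$. Since the coordinates of $y$ sum to $1$, this function has the form $w^\top y$. Let the first row of $A$ be $\nu\mathbf 1+(\mu-\nu)w$, and let every other row be $\nu\mathbf 1-(\mu-\nu)w$.

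Payoffs against $\Theta$ lie in $[2\nu-\mu,\mu]\subseteq[-\mu,\mu]$, and an equal mixture of the first two rows always earns $\nu$. So $A$ is admissible.

The best payoff against each of $y'$ and $y''$ is $\mu$, while $x^\top Ay'+x^\top Ay''=2\nu$ for every mixed action $x$. Under the belief concentrated on $y'$, the gaps at $y'$ and $y''$ therefore sum to $2(\mu-\nu)$. They are at most $\beta$ and $\delta$ respectively. $\qquad\blacksquare$
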